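# Consensus under Reorganization: A Positive–Passive Dichotomy for Irreducible Linear Protocols and Exact Conditions for Pyramid Hierarchies

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which linear protocols remain free of exponential instability, in every finite population, when their nodes are regrouped arbitrarily. The general results concern discrete-time protocols with finitely many types of finite-dimensional nodes. An irreducible protocol has this property if and only if some $\ell^p$ sum of node norms never increases. If the protocol also has a consensus equilibrium, only two cases remain: it preserves an order, or it never increases a sum of node energies. This yields an exact condition on the collecting weights of a pyramid hierarchy without delay. Then, for delayed pyramids that collect capacity-weighted averages, a frequency-domain criterion determines exactly which bounds on the layer gains guarantee consensus under all jointly connected reorganizations. Finally, two power-sharing examples are solved.

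## 1. Introduction

Many cyber-physical systems are organized as pyramids. Generators report to local dispatch organizations, which in turn report to regional ones. Such structures are seldom permanent, since feeders are switched and devices move between aggregators. A protocol should therefore tolerate changes in group membership, whatever the size of the system.

Hierarchical consensus has mostly been studied for a fixed structure [1, 2, 3]. Chen, Li, Goudarzi and Xiang [1] showed that the spectrum of their pyramid splits layer by layer, for any collecting weights, and obtained an exact delay margin for each layer. Their coupling matrix need not be a Laplacian, and the weighted sum of squared states can increase. Stability comes instead from a triangular structure, which regrouping destroys.

For switching networks there are two standard arguments that work at every size. One uses nonnegative weights and the maximum principle [4, 5]. The other uses quadratic energies or passivity [6, 7, 8], and it does not subsume the first [9]. Both give sufficient conditions. The classical converse theorem [10] provides an unstructured norm on the whole state space, separately for each size. Such norms can be arbitrarily complicated [11], and boundedness under arbitrary switching is undecidable in general [12]. Numerical evidence that a size-independent certificate can be tight was reported for distributed optimization in [13]. The pyramid thus raises a general question: can any third mechanism survive arbitrary regrouping?

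For irreducible linear consensus protocols, the answer is no. The contributions are as follows.

1. For an irreducible discrete-time protocol with finitely many types of finite-dimensional nodes, the worst growth rate over all populations and regroupings is certified exactly by an $\ell^p$ sum of node norms. No uniformity in the population size is assumed (Theorem 1).
2. If such a protocol has a consensus equilibrium, it is stable under reorganization if and only if it is positive or passive (Theorem 2).
3. Exact conditions are obtained for the pyramids of [1]. They cover arbitrary collecting weights without delay (Theorem 3), and the class of pyramids with capacity-weighted collection and given gain bounds with delay (Theorems 4 and 5).

Section 2 formulates the problem and Section 3 treats general protocols. Sections 4 and 5 treat pyramids without and with delay. Section 6 gives examples and Section 7 concludes. The proofs are in the Appendix.

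## 2. Mathematical formulation

### 2.1 Hierarchical structure

We recall the model of [1], allowing positive edge weights $w_{rr'}$. Layer 1 consists of physical nodes with states $x_i\in\mathbb R$ and capacities $a_i>0$. Put $K=\operatorname{diag}(a_i)$ and $\langle x,y\rangle=x^TKy$, with norm $\|\cdot\|_K$.

Each of the $M$ layers is divided into groups, and each group carries a connected undirected graph. The nodes of layer $l+1$ are the superiors of the groups of layer $l$. Layer $M$ is a single group. The *receptive field* of a node $r$ is the set of physical nodes at or below it. Its total capacity is $a_r$ and its capacity-weighted mean state is $\bar x_r$.

A superior $r$ collects a fixed convex combination $x_r$ of its subordinates' values. The pyramid is *proportional* if these weights are proportional to capacities, so that $x_r=\bar x_r$. Layer $l$ broadcasts the correction $-L^{(l)}x$, where

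$$(L^{(l)}x)_i=\frac1{a_r}\sum_{r'}w_{rr'}(x_r-x_{r'})$$

and $r$ is the layer-$l$ node whose field contains $i$. With interlayer delays $\tau_l$, the round-trip delay of layer $l$ is $T_l=2(\tau_1+\dots+\tau_{l-1})$, so $T_1=0$. The dynamics are $\dot x(t)=-\sum_lL^{(l)}x(t-T_l)$.

Let $\lambda^{(l)}_{\max}$ be the largest eigenvalue of $L^{(l)}$. By [1], a fixed pyramid reaches consensus if and only if

$$\lambda^{(l)}_{\max}T_l<\pi/2,\qquad l=2,\dots,M.\tag{1}$$

Write $L=\sum_lL^{(l)}$. Summing over the edges of layer $l$ gives

$$\langle y,L^{(l)}x\rangle=\sum_{\{r,r'\}}w_{rr'}(\bar y_r-\bar y_{r'})(x_r-x_{r'}).\tag{2}$$

Three properties will be used.

- **F1.** $L^{(l)}\mathbf 1=0$ and $\langle\mathbf 1,L^{(l)}x\rangle=0$. Vectors in the range of $L^{(l)}$ are constant on layer-$l$ fields and have zero mean below each layer-$l$ group. Hence the ranges of different layers are orthogonal.
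- **F2.** In a proportional pyramid, (2) shows that each $L^{(l)}$ is self-adjoint and positive semidefinite, and that $\langle x,Lx\rangle=0$ only for constant $x$.
- **F3.** For any collecting weights, $L$ has a simple eigenvalue $0$ and all its other eigenvalues are positive [1]. Indeed, the nested spaces of vectors constant on layer-$l$ fields make $L$ block triangular, with diagonal blocks independent of the collecting weights.

### 2.2 Reorganization

Fix a finite collection of $M$-layer pyramids and a finite population of physical nodes. An *organization* partitions the population into *teams*. Each team fills the physical positions of one pyramid from the collection, with matching capacities. A *reorganization* is a piecewise constant choice of organization. With $L^{(l)}(t)$ the resulting matrix on the population, the dynamics are

$$\dot x(t)=-\sum_{l=1}^Mv_l(t-T_l),\qquad v_l(t)=L^{(l)}(t)x(t),\tag{3}$$

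with a continuous initial history on $[-T_M,0]$. Each correction returns to the nodes whose measurements produced it. By F1, the total power $\sum_ia_ix_i$ is constant.

A reorganization is *jointly connected* if there are $T_c,\delta>0$ such that, in every interval of length $T_c$, the pairs that share a team for total time at least $\delta$ form a connected graph. *Consensus* means that every state tends to $\sum_ia_ix_i(0)/\sum_ia_i$.

### 2.3 General dynamical models

Let there be finitely many node types $\theta$, with finite-dimensional real state spaces $V_\theta$, not all zero. A *module* is a list of types $\theta_1,\dots,\theta_k$ together with a linear map $A=[A_{ij}]$ on $V_{\theta_1}\times\dots\times V_{\theta_k}$. It describes one update of one team. A *protocol* $\mathcal A$ is any set of modules in which every type occurs. It may be infinite and may contain teams of unbounded size.

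An organization partitions a finite population into teams, each filling the positions of a module with nodes of the right types. Its one-step matrix is denoted by $S$. Node states may include filters, memory and message queues. A protocol on arbitrarily switching graphs fits this description, with one module for each possible connected component.

With $\varrho$ the spectral radius, define

$$\rho(\mathcal A)=\sup\varrho(S_m\cdots S_1)^{1/m},$$

where the supremum is over all finite populations and all finite sequences of their organizations. The protocol is *stable under reorganization* if $\rho(\mathcal A)\le1$. Otherwise some finite population diverges exponentially under a periodic schedule.

A family of subspaces $W_\theta\subset V_\theta$ is *invariant* if $A_{ij}W_{\theta_j}\subset W_{\theta_i}$ for every block of every module. The protocol is *irreducible* if the only invariant families are the zero family and the full one.

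A maximal chain of invariant families writes any protocol as a cascade of irreducible *stages*, which act on the successive quotients. By block triangularity, $\rho(\mathcal A)$ is the maximum of $\rho$ over these stages.

### 2.4 Statement of the problem

The goals are to characterize the protocols with $\rho(\mathcal A)\le1$, to find the collecting weights that tolerate reorganization, and to find the condition that replaces (1) for system (3).

## 3. Protocols that are stable under reorganization

Type subscripts are omitted when they are clear. A *storage function* is a family of convex even functions $\phi_\theta:V_\theta\to[0,\infty]$ with $\phi(0)=0$ and

$$\sum_i\phi\big(t(Ax)_i\big)\le\sum_i\phi(x_i)\qquad\text{for all }A\in\mathcal A,\ x,\ 0<t<1.\tag{4}$$

If $\phi$ is finite, (4) extends to $t=1$ by continuity. Let $\mathcal E$ be a union of bases of the spaces $V_\theta$, and put $\mathsf n(\phi)=\sum_{b\in\mathcal E}\phi(b)$. Let $\mathcal K$ be the set of storage functions with $\mathsf n(\phi)=1$.

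**Lemma 1.** *If $\rho(\mathcal A)\le1$, then $\mathcal K$ is nonempty, convex, and compact for pointwise convergence.*

Given a norm on each $V_\theta$, write $\|x\|_p=(\sum_i\|x_i\|^p)^{1/p}$ and $\|x\|_\infty=\max_i\|x_i\|$.

**Theorem 1.** *Let $\mathcal A$ be irreducible and let $\gamma>0$. Then $\rho(\mathcal A)\le\gamma$ if and only if there are $p\in[1,\infty]$ and norms on the spaces $V_\theta$ such that*

$$\|Ax\|_p\le\gamma\|x\|_p\qquad\text{for all }A\in\mathcal A\text{ and all }x.\tag{5}$$

Norms satisfying (5) with $\gamma=1$ will be called a *$p$-certificate*. An irreducible protocol therefore either obeys a bound independent of the population size or diverges exponentially at some finite size.

Every finite exponent can occur. For identical scalar nodes, take the single module $uv^T/(v^Tu)$ with $u=(1,2)^T$ and $v=(1,2^{p-1})^T$. By the equality case of Hölder's inequality, it has a $q$-certificate only for $q=p$. A consensus equilibrium removes this freedom.

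A *consensus direction* is a family of vectors $e_\theta\in V_\theta$, not all zero, such that every module fixes $(e_{\theta_1},\dots,e_{\theta_k})$.

**Theorem 2.** *An irreducible protocol with a consensus direction is stable under reorganization if and only if at least one of the following holds.*

*(i) **It is positive.** There are closed convex cones $C_\theta\subset V_\theta$, with $C_\theta\cap-C_\theta=\{0\}$ and $e_\theta\in\operatorname{int}C_\theta$, such that $A_{ij}C_{\theta_j}\subset C_{\theta_i}$ for every block of every module.*

*(ii) **It is passive.** There are norms on the spaces $V_\theta$ such that $\sum_i\|(Ax)_i\|^2\le\sum_i\|x_i\|^2$ for every module and every $x$.*

*In case (ii), all modules conserve a sum $\sum_if_{\theta_i}(x_i)$, where each $f_\theta$ is linear and $f_\theta(e_\theta)=\|e_\theta\|^2$.*

The norms in (ii) are not asserted to be Euclidean. They can be taken Euclidean for the usual matrix-weighted averaging rules.

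**Corollary 1.** *Suppose that there is one node type, with state space $\mathbb R^d$, and that every module fixes $(v,\dots,v)$ for all $v\in\mathbb R^d$. The protocol is stable under reorganization if and only if some basis makes all the blocks $A_{ij}$ simultaneously block triangular, with each diagonal stage either scalar with nonnegative weights or nonexpansive in the Euclidean norm.*

*In particular, for $d=1$, it is stable if and only if all its matrices are nonnegative or all have spectral norm at most one.*

**Remark 1.** The two alternatives cannot be mixed. For identical scalar nodes, one module with a negative weight and one with spectral norm above one always suffice to cause divergence, even if each is stable under reorganization on its own.

**Remark 2.** The separation argument for Lemma 1 is analogous to the derivation of entropy from the second law by Feinberg and Lavine [14]. The fixed-point argument that produces the exponent $p$ is adapted from Lindenstrauss and Tzafriri [15]. The appearance of $\ell^p$ also parallels Krivine's theorem [16].

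## 4. Reorganizing hierarchies with no interlayer delay

If the organization changes only at multiples of $h>0$, a pyramid acts as the module $e^{-hL}$. Because power is conserved, the two alternatives of Theorem 2 reduce to one.

**Theorem 3.** *Consider a finite collection of pyramids with arbitrary collecting weights and no delay.*

*(a) Fix $h>0$. If $\|e^{-hL}\|_K\le1$ for every pyramid, then all solutions are bounded under all reorganizations at multiples of $h$. Otherwise some finite population diverges exponentially under a periodic reorganization of this kind.*

*(b) All solutions are bounded for all populations and all reorganizations if and only if every pyramid satisfies*

$$\sum_{l=1}^M\ \sum_{\{r,r'\}\text{ in layer }l}w_{rr'}(\bar x_r-\bar x_{r'})(x_r-x_{r'})\ge0\qquad\text{for all }x.\tag{6}$$

*If (6) is strict for nonconstant $x$, every jointly connected reorganization leads to consensus.*

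By (2), condition (6) is the matrix inequality $KL+L^TK\succeq0$. Thus the collecting weights, which have no effect on the spectrum of a fixed pyramid, decide its stability under reorganization.

**Remark 3.** The instability does not rely on the teams being disconnected. Give each team a superior, and join these superiors by a connected graph with small edge weights. The population is then a single pyramid at every instant, and the unstable eigenvalue of the period map persists by continuity.

## 5. The influence of interlayer delay

In this section the pyramids are proportional, so (6) holds. Fix the delays. Positive numbers $\lambda_1,\dots,\lambda_M$ are *admissible gain bounds* if (3) reaches consensus for every finite collection of proportional pyramids with $\lambda^{(l)}_{\max}<\lambda_l$ for all $l$, every population and every jointly connected reorganization. No minimum dwell time is prescribed.

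The delayed system is infinite-dimensional, so it needs a proof separate from Section 3. The exact condition again takes the form of an energy inequality. Put

$$g_l(s)=\int_0^{T_l}e^{-st}\,dt=\frac{1-e^{-sT_l}}{s}.$$

### 5.1 Two-layer case

**Theorem 4.** *For $M=2$, the bounds $\lambda_1,\lambda_2$ are admissible if and only if*

$$\frac1{\lambda_2}\ \ge\ \min_{q\in\mathbb R}\ \sup_{\omega\in\mathbb R}\Big\{\operatorname{Re}g_2(\mathrm j\omega)+\frac{\lambda_1}4\,|g_2(\mathrm j\omega)-q|^2\Big\}.\tag{7}$$

*When $\lambda_1T_2\le2$, this is equivalent to $\lambda_2T_2\le1$.*

The gain of the undelayed physical layer appears in (7), although it is absent from (1).

### 5.2 Generalization

Let $H(\omega)$ be the $M\times M$ Hermitian matrix with entries $H_{kl}=\overline{g_k(\mathrm j\omega)}+g_l(\mathrm j\omega)$.

**Theorem 5.** *The bounds $\lambda_1,\dots,\lambda_M$ are admissible if and only if there is a real symmetric matrix $Q$ with*

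$$Q_{ll}=2/\lambda_l\quad(l=1,\dots,M),\qquad Q\succeq H(\omega)\quad(\omega\in\mathbb R).\tag{8}$$

*If (8) fails, some finite population diverges exponentially under a periodic, jointly connected reorganization. This reorganization uses a single proportional pyramid with identical physical nodes, two nodes per group, and $\lambda^{(l)}_{\max}<\lambda_l$ for all $l$.*

**Corollary 2.** *Admissible bounds satisfy*

$$\lambda_lT_l\le1\quad\text{and}\quad\lambda_1\lambda_lT_l^2\le\pi^2,\qquad l=2,\dots,M.$$

*Conversely, the bounds are admissible if $(\max_l\lambda_l)\sum_l\lambda_lT_l^2\le1$.*

**Remark 4.** Suppose that $M$ is fixed and the physical layer has the largest gain bound. Then the gain allowed in layer $l$ has order $1/(\lambda_1T_l^2)$, compared with order $1/T_l$ for a fixed pyramid.

## 6. Applications to power sharing

As in [1], $x_i$ is the ratio of a generator's output to its capacity. All capacities below equal one.

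**Case 1: reporting through a representative.** Take two groups, each a path of $m$ generators, with unit edge weights and no delay. Each superior reads only an end node of its path. The two superiors are joined by an edge of unit weight.

Let $D,D'$ be the sums of squared edge differences in the two paths. Let $b,b'$ be the differences between the reported values and the group means, and let $y$ be the difference of the means. The form (6) equals $D+D'+y(y+b-b')$. Its minimum over $y$ is $D+D'-(b-b')^2/4$.

Since $b=\sum_{i<m}(1-i/m)(x_i-x_{i+1})$, the largest value of $b^2/D$ is

$$c_m=\frac{(m-1)(2m-1)}{6m}.$$

The largest value of $(b-b')^2/(D+D')$ is therefore $2c_m$. Hence (6) holds exactly when $c_m\le2$, that is, when $m\le7$, and it is then strict for nonconstant $x$.

Groups of seven share power under every jointly connected reorganization. Groups of eight can diverge exponentially, although each fixed pyramid converges.

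**Case 2: a fast physical layer.** Place two rings of 22 generators on 22 sites of a circle. At each integer time, one ring advances by one site and the other moves back by one site. The two generators at a site form a group, and opposite sites form a proportional pyramid. This schedule is jointly connected. Take

$$T_2=11,\qquad\lambda^{(1)}_{\max}=4,\qquad\lambda^{(2)}_{\max}=0.05.$$

Then $\lambda^{(2)}_{\max}T_2=0.55$, well inside (1).

Put $\varphi=\pi/11$, and give the two generators at site $s$ the states $\alpha(t)\cos s\varphi\pm\beta(t)\sin s\varphi$. A correction arrives when its recipient has reached the opposite site. Between moves, therefore,

$$\dot\alpha(t)=0.05\,\alpha(t-11),\qquad\dot\beta(t)=-4\beta(t).$$

Each move rotates $(\alpha,\beta)$ by $\varphi$. A solution that grows by a factor $z$ per step exists when

$$z^2-\big(E(z)+e^{-4}\big)z\cos\varphi+E(z)e^{-4}=0,\qquad E(z)=\exp(0.05z^{-11}).$$

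The left side is approximately $-0.0070$ at $z=1$ and tends to $+\infty$ as $z\to\infty$. There is a root $z>1$, so these 44 generators diverge. By Theorem 4, lowering the physical-layer gain below $2/11$ restores consensus.

## 7. Conclusions

Among irreducible linear consensus protocols with finitely many types of finite-dimensional nodes, only the positive and the passive ones are stable under arbitrary regrouping at every size. For pyramids, reorganization imposes an exact condition on the collecting weights and couples the delay margins of different layers.

The general converse theorems do not bound the size of the destabilizing population. Theorem 5 is exact for the class with given gain bounds, and an individual pyramid may tolerate more.

## Appendix. Proofs of lemmas and theorems

The following observation is used repeatedly.

**(K)** Suppose that seminorms satisfy (5). Testing on states with a single nonzero entry shows that their kernels form an invariant family. For an irreducible protocol, they are therefore all zero or all norms.

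### Proof of Lemma 1

We use Sherman's theorem [17]: if $\sum_{i=1}^N\psi(\xi_i)\le\sum_{i=1}^N\psi(\eta_i)$ for every real convex function $\psi$ on a finite-dimensional space, then $\xi_i=\sum_jD_{ij}\eta_j$ for a doubly stochastic matrix $D$. By Birkhoff's theorem, $D$ is a convex combination of permutation matrices.

*Step 1: finitely many inequalities.* Fix $t\in(0,1)$ and finitely many pairs $(A^s,x^s)$ with $x^s\ne0$. We claim that some family $\phi$ of finite convex even functions with $\phi(0)=0$ satisfies

$$\sum_i\phi\big(t(A^sx^s)_i\big)<\sum_i\phi(x^s_i)\qquad\text{for every }s.\tag{9}$$

Such functions are nonnegative. As $\phi$ varies, the vectors of differences between the right and left sides of (9) form a convex cone. If the claim fails, this cone misses the open positive orthant. Separation gives weights $w_s\ge0$, not all zero, such that for every $\phi$,

$$\sum_sw_s\sum_i\phi(x^s_i)\le\sum_sw_s\sum_i\phi\big(t(A^sx^s)_i\big).\tag{10}$$

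Choose $t'\in(t,1)$ and rational numbers $w'_s\in[(t/t')w_s,w_s]$. Since $\phi(tv)\le(t/t')\phi(t'v)$, inequality (10) also holds with $w',t'$ in place of $w,t$. Scale the $w'_s$ to integers.

Form a population with $w'_s$ teams in state $x^s$ and $w'_s$ teams in state $-x^s$, all running $A^s$. Let $\xi\ne0$ be its state and $S$ its one-step matrix, and put $\eta=t'S\xi$.

Given a convex function $\psi$ on one $V_\theta$, take $\phi_\theta(v)=\psi(v)+\psi(-v)-2\psi(0)$, and take $\phi=0$ on the other types. This gives $\sum\psi(\xi_i)\le\sum\psi(\eta_i)$, with sums over the nodes of type $\theta$. By Sherman's theorem, $\xi=t'DS\xi$, where $D$ is a convex combination of type-preserving permutations of the nodes. Thus $\varrho(DS)>1$.

Now consider any product $W=P_mS\cdots P_1S$ with such permutations $P_i$. It equals a permutation times a product of conjugates of $S$, and each conjugate is the matrix of an organization. Some power of $W$ is therefore a product of organization matrices. Hence $\varrho(W)\le1$, and $|\operatorname{tr}W|\le n$, where $n$ is the dimension of the population state.

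Averaging over the $P_i$ gives $|\operatorname{tr}(DS)^m|\le n$ for all $m$. This forces $\varrho(DS)\le1$, a contradiction. The claim follows.

*Step 2: compactness.* Families of $[0,\infty]$-valued functions form a compact space under pointwise convergence. Convexity, evenness, $\phi(0)=0$, $\mathsf n(\phi)=1$, and each instance of (4) are closed conditions.

Take finitely many instances of (4), discarding the trivial ones with $x=0$. Add one whose state is nonzero and has entries in $\mathcal E\cup\{0\}$. Apply Step 1 with the largest $t$ that occurs, which suffices because $\phi$ is nondecreasing along rays. The added strict inequality gives $\mathsf n(\phi)>0$, so $\phi$ can be normalized.

By the finite intersection property, $\mathcal K$ is nonempty and compact. It is clearly convex. ∎

### Proof of Theorem 1

**Lemma 2.** *Let $\mathcal A$ be irreducible, with $\rho(\mathcal A)\le1$ and with no $\infty$-certificate. Then all members of $\mathcal K$ are finite, and*

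$$\mathcal D\phi=\phi(2\,\cdot)/\mathsf n(\phi(2\,\cdot))$$

*maps $\mathcal K$ into itself. Let $\mathcal K'\subset\mathcal K$ be nonempty, closed, convex and $\mathcal D$-invariant. Then for some $p\in[1,\infty)$ there is a $p$-certificate, and some $\phi\in\mathcal K'$ satisfies $\phi(2v)=2^p\phi(v)>0$ for all $v\ne0$.*

*Proof.* Let $\phi\in\mathcal K$. The sets $U_\theta=\{\phi_\theta<\infty\}$ are convex and symmetric and contain bases. Their gauges $q_\theta$ are therefore seminorms. If $\max_iq(x_i)<1$, then (4) gives $t(Ax)_i\in U_{\theta_i}$ for all $t\in(0,1)$, so $\max_iq((Ax)_i)\le1$.

If $\phi$ took the value $\infty$, some gauge would be nonzero, and (K) would give an $\infty$-certificate. Hence $\phi$ is finite.

It follows that $\mathcal K'$ is a compact convex subset of a product of real lines. The map $\mathcal D$ is continuous on it, because its denominator is finite and at least $2$. The Schauder–Tychonoff theorem gives a fixed point $\phi$. Thus $\phi(2v)=2^p\phi(v)$ for some $p\ge1$. Define

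$$\psi(v)=\int_1^2\phi(tv)\,t^{-p}\,\frac{dt}t.$$

The function $t\mapsto\phi(tv)t^{-p}$ is unchanged when $t$ is doubled, so $\psi(cv)=|c|^p\psi(v)$. Moreover, $\psi$ is a nonzero finite storage function. Its $p$-th root is the gauge of the convex set $\{\psi\le1\}$ and is a seminorm. By (K), these seminorms form a $p$-certificate.

Finally, $\psi(v)>0$ implies $\phi(2v)>0$, and hence $\phi(v)>0$. ∎

If (5) holds, every organization satisfies $\|Sx\|_p\le\gamma\|x\|_p$, so $\rho(\mathcal A)\le\gamma$. Conversely, suppose that $\rho(\mathcal A)\le\gamma$ and divide all modules by $\gamma$. Either there is an $\infty$-certificate, or Lemmas 1 and 2 apply with $\mathcal K'=\mathcal K$. ∎

### Proof of Theorem 2

*Sufficiency.* Case (ii) is a $2$-certificate. In case (i), define the norm $\|v\|=\min\{c\ge0:ce_\theta\pm v\in C_\theta\}$. If $ce_{\theta_j}\pm x_j\in C_{\theta_j}$ for all $j$, then

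$$ce_{\theta_i}\pm(Ax)_i=\sum_jA_{ij}(ce_{\theta_j}\pm x_j)\in C_{\theta_i}.$$

These norms therefore form an $\infty$-certificate.

*Necessity when there is an $\infty$-certificate.* Normalize so that $\max_\theta\|e_\theta\|=1$, and call a type *active* if $\|e_\theta\|=1$. For an active type, let $f_\theta(v)$ be the right derivative of $t\mapsto\|e_\theta+tv\|$ at $0$. This function is sublinear, and $f_\theta(\pm e_\theta)=\pm1$.

For a module with an active position, $\|e+tAx\|_\infty\le\|e+tx\|_\infty$, with equality at $t=0$. Taking right derivatives gives

$$\max_{i\text{ active}}f((Ax)_i)\le\max_{i\text{ active}}f(x_i).\tag{11}$$

Consider the seminorms equal to $\max\{f(v),f(-v)\}$ on active types and to zero on the others. By (11) they satisfy (5) with $p=\infty$ and $\gamma=1$. By (K) they are norms. In particular, every inactive type has $V_\theta=0$, and for such a type we take $C_\theta=\{0\}$.

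For active types put $C_\theta=\{v:f_\theta(-v)\le0\}$. This closed convex cone has $e_\theta$ in its interior. It meets $-C_\theta$ only at $0$, because the seminorm above is a norm. Apply (11) with $x_j=-v$, where $v\in C_{\theta_j}$, and with all other entries zero. This gives $A_{ij}v\in C_{\theta_i}$, which proves (i).

*Necessity when there is no $\infty$-certificate.* Theorem 1 gives a $p$-certificate with $p<\infty$. Define

$$\tilde\phi_\theta(v)=\int_{-1}^1\big(\|v+se_\theta\|^p-\|se_\theta\|^p\big)\,ds.$$

This function is convex and even and vanishes at $0$. It is a storage function because $A(x+se)=Ax+se$.

Fix a nonzero vector $e_*$ among the $e_\theta$, and choose $\mathcal E$ to contain it. For $|c|<1$,

$$\tilde\phi(ce_*)=\|e_*\|^p\,\frac{(1+c)^{p+1}+(1-c)^{p+1}-2}{p+1}=p\|e_*\|^pc^2+O(c^4).$$

The functions $\tilde\phi(\varepsilon\,\cdot)/\mathsf n(\tilde\phi(\varepsilon\,\cdot))$ belong to $\mathcal K$ and have a cluster point as $\varepsilon\downarrow0$. By the expansion above, it lies in

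$$\mathcal K'=\{\phi\in\mathcal K:\ \phi(ce_*)=c^2\phi(e_*)\text{ for all }c\in\mathbb R\}.$$

This set is closed, convex and $\mathcal D$-invariant. Lemma 2 gives a $p'$-certificate and a function $\phi\in\mathcal K'$ with $2^{p'}\phi(e_*)=\phi(2e_*)=4\phi(e_*)>0$. Hence $p'=2$, which is (ii).

*Conservation.* In case (ii), let $f_\theta(v)$ be the right derivative of $\frac12\|e_\theta+tv\|^2$ at $0$. It is sublinear, and differentiating the energy inequality at $e$ gives $\sum_if((Ax)_i)\le\sum_if(x_i)$.

The seminorms $f(v)+f(-v)$ thus satisfy (5) with $p=\gamma=1$, and they vanish at $e$. By (K) they are zero, so $f$ is linear. The inequality for $x$ and $-x$ now gives equality. ∎

### Proof of Corollary 1

Sufficiency follows stage by stage. For necessity, each irreducible stage inherits the hypothesis, so Theorem 2 applies to it.

In case (i), let $v$ span an extreme ray of the cone. Since $v=\sum_jA_{ij}v$ and every term lies in the cone, every $A_{ij}v$ lies on that ray. Irreducibility makes the stage one-dimensional, with nonnegative weights.

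In case (ii), let $Z$ be a standard Gaussian vector in the stage, whose dimension is $d'$. The function $\psi(v)=\mathbb E\|v+Z\|^2-\mathbb E\|Z\|^2$ is smooth and even. It is a storage function because all modules fix $(Z,\dots,Z)$. Its Hessian at $0$ is

$$P=\mathbb E\big[\|Z\|^2(ZZ^T-I)\big]\succeq0.$$

Separating the radial and angular parts of $Z$ gives $\operatorname{tr}P=\mathbb E[\|Z\|^2(Z^TZ-d')]=2\,\mathbb E\|Z\|^2>0$.

The limit $v^TPv=\lim_{\varepsilon\to0}2\psi(\varepsilon v)/\varepsilon^2$ is a storage function. By (K), $P\succ0$. A $P$-orthonormal basis of the stage completes the proof. ∎

### Proof of Theorem 3

**Lemma 3.** *A solution of (3) under a jointly connected reorganization reaches consensus if $\dot x\in L^2(0,\infty)$ and*

$$\int_0^\infty\sum_{i,j\text{ in one team at time }t}(x_i(t)-x_j(t))^2\,dt<\infty.$$

*Proof.* The variation of $x$ on $[t,t+T_c]$ tends to zero, and so does the integral over that interval. Hence $x_i(t)-x_j(t)$ tends to zero, uniformly over the pairs that share a team for time at least $\delta$ in the interval. These pairs form a connected graph. Conservation of $\sum_ia_ix_i$ identifies the limit. ∎

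(a) If all the norms are at most one, then $\|x\|_K$ is nonincreasing along the multiples of $h$, so solutions are bounded.

For the converse, fix one pyramid and put $A=e^{-hL}$. Give each position its own type, which only restricts the allowed organizations. It suffices to show that $\rho(\{A\})\le1$ implies $\|A\|_K\le1$.

By F1 and F3, $A\mathbf 1=\mathbf 1$, $a^TA=a^T$, and the eigenvalue $1$ is simple. A nontrivial invariant family would be a nonempty proper set $J$ of positions with $A_{J^cJ}=0$. Then $a_J^TA_{JJ}=a_J^T$ and $A_{J^cJ^c}\mathbf 1=\mathbf 1$, contradicting simplicity. So Theorem 2 applies with $e=\mathbf 1$.

In the positive case $A$ is nonnegative, and Jensen's inequality gives

$$\sum_ia_i(Ax)_i^2\le\sum_{i,j}a_iA_{ij}x_j^2=\sum_ja_jx_j^2.$$

In the passive case, $W-A^TWA\succeq0$ for a positive diagonal matrix $W$. This form vanishes at $\mathbf 1$, so $A^TW\mathbf 1=W\mathbf 1$. By simplicity, $W$ is a multiple of $K$. In both cases $\|A\|_K\le1$.

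(b) Condition (6) says that $\langle x,Lx\rangle\ge0$. If it fails, then $\|e^{-hL}\|_K>1$ for small $h$, and (a) applies. If it holds, then $\frac d{dt}\|x\|_K^2=-2\langle x,L(t)x\rangle\le0$, and this dissipation is integrable.

In the strict case, the collection being finite, the dissipation dominates a constant multiple of the squared differences within teams. It then also dominates a constant multiple of $\|\dot x\|_K^2$. Lemma 3 gives consensus. ∎

### Proof of Theorem 5: sufficiency

With $g=(g_1,\dots,g_M)^T$, every $v\in\mathbb C^M$ satisfies

$$v^*H(\omega)v=2\operatorname{Re}\big(\overline{\mathbf 1^Tv}\;g(\mathrm j\omega)^Tv\big).\tag{12}$$

Following Artstein's reduction [18], put

$$z(t)=\sum_l\int_{t-T_l}^tv_l(s)\,ds,\qquad y=x-z.$$

Then $\dot y=-\sum_lv_l(t)$, so

$$\frac d{dt}\|y\|_K^2=-2\sum_l\langle v_l,x\rangle+2\Big\langle\sum_lv_l,z\Big\rangle.\tag{13}$$

Truncate the signals $v_l$ to $[-T_M,t]$. This does not change $z$ on $[0,t]$. Apply Parseval's identity, (12) and (8) at each physical node, and sum with weights $a_i$. The result is

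$$2\int_0^t\Big\langle\sum_lv_l,z\Big\rangle ds\le c_0+\int_0^t\sum_{k,l}Q_{kl}\langle v_k,v_l\rangle\,ds,$$

where $c_0$ collects the integrals over $[-T_M,0]$ and does not depend on $t$. By F1, the last integrand equals $\sum_l2\|v_l\|_K^2/\lambda_l$.

The collection is finite and the gain bounds are strict. By F2 there is $\varepsilon>0$ with $\|v_l\|_K^2\le(1-\varepsilon)\lambda_l\langle v_l,x\rangle$. Integrating (13) gives

$$\|y(t)\|_K^2+2\varepsilon\int_0^t\sum_l\langle v_l,x\rangle\,ds\le\|y(0)\|_K^2+c_0.$$

Hence every $v_l$ lies in $L^2$, and so does $\dot x$. By F2 the squared differences within teams are integrable. Lemma 3 gives consensus. ∎

### Proof of Theorem 5: necessity

If $T_M=0$, then $H=0$ and (8) holds, so assume $T_M>0$. Consider an equation

$$\dot X(t)=-\sum_lB_l(t-T_l)X(t-T_l)\tag{14}$$

with bounded measurable matrix coefficients of period $\Delta\ge T_M$. Call it *unstable* if it has a nonzero complex solution with $X(t+\Delta)=zX(t)$ and $|z|>1$.

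**Lemma 4.** *Suppose that (14) is unstable. Let $B_l^{(n)}$ be uniformly bounded $\Delta$-periodic coefficients whose integrals over every bounded interval converge to those of $B_l$. Then the corresponding equations are unstable for all large $n$.*

*Proof.* Let $U_n,U$ be the period maps on continuous histories. By Gronwall's inequality, the solutions with histories in the unit ball are uniformly bounded and uniformly Lipschitz on $[0,\Delta]$. The union of the images of the unit ball under the $U_n$ is therefore relatively compact.

For a fixed history, every uniform subsequential limit of the solutions satisfies the limiting integral equation. By uniqueness, $U_n\to U$ pointwise. Under these two conditions, every nonzero eigenvalue of $U$ is a limit of eigenvalues of the $U_n$ [19, Chapter 4]. ∎

Assume now that (8) fails. The first two steps use signals with several frequencies, as in the lossless S-procedure [20].

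*Step 1: separation.* Put $D=\operatorname{diag}(2/\lambda_l)$. We claim that there are finitely many nonzero rationals $\omega_m$ and vectors $v^m\in\mathbb C^M$ such that

$$\sum_m\operatorname{Re}\big(v^m(v^m)^*\big)\text{ is diagonal},\qquad\sum_m(v^m)^*(H(\omega_m)-D)v^m>0.\tag{15}$$

Consider the pairs formed by the off-diagonal part of $\operatorname{Re}(vv^*)$ and the number $v^*(H(\omega)-D)v$, with $\omega$ nonzero and rational. If the claim fails, the convex cone that they generate misses the ray $\{0\}\times(0,\infty)$.

Separation then gives a nonzero pair $(\Gamma,c)$ with $c\ge0$, where $\Gamma$ is real and symmetric with zero diagonal, such that $c(H(\omega)-D)\preceq\Gamma$ at all these frequencies. If $c=0$, then $\Gamma\succeq0$ has zero diagonal and vanishes, which is impossible. Hence $Q=D+\Gamma/c$ satisfies (8) by continuity in $\omega$. This contradiction proves (15).

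*Step 2: an unstable equation with rotating projections.* For $s\ne0$ define

$$\xi(s,v)=-\frac1s\sum_le^{-sT_l}v_l=g(s)^Tv-\frac{\mathbf 1^Tv}s.$$

Put

$$b_l=\sum_m\Big(\operatorname{Re}\big(\overline{v^m_l}\,\xi(\mathrm j\omega_m,v^m)\big)-|v^m_l|^2/\lambda_l\Big).$$

By (12) and (15), $b=\sum_lb_l>0$. Define $\nu\in\mathbb R^M$ by $\nu_l=(b_l-b/(2M))/\sqrt{b/2}$. Then $\nu_l\,\mathbf 1^T\nu=b_l-b/(2M)$.

Choose finitely many real vectors $\nu'$ with $\sum\nu'\nu'^T=|\nu|^2I-\nu\nu^T$. For $\sigma>0$, add the pair $(0,\sqrt\sigma\,\nu)$ and the pairs $(1,\sqrt\sigma\,\nu')$ to the list $(\omega_m,v^m)$. The first sum in (15) remains diagonal. Set

$$V_l=(v^m_l)_m,\qquad X_0=\big(\xi(\sigma+\mathrm j\omega_m,v^m)\big)_m.$$

Regard these complex vectors as elements of a real Euclidean space $\mathbb R^n$. The $V_l$ are pairwise orthogonal.

As $\sigma\downarrow0$, the contribution of the original pairs to $V_l\cdot X_0-|V_l|^2/\lambda_l$ tends to $b_l$. That of the zero-frequency pair tends to $-\nu_l\mathbf 1^T\nu$, and that of the remaining pairs tends to zero. The total tends to $b/(2M)>0$. For small $\sigma$, therefore,

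$$\mu_l=\frac{|V_l|^2}{V_l\cdot X_0}\in(0,\lambda_l).$$

Let $\Pi_l$ be the orthogonal projection onto $\mathbb RV_l$, so that $\mu_l\Pi_lX_0=V_l$. Put $R(t)=\operatorname{diag}(e^{\mathrm j\omega_mt})$ and $\Pi_l(t)=R(t)\Pi_lR(t)^{-1}$. These are periodic, because the frequencies are rational.

By the definition of $\xi$, the function $X(t)=e^{\sigma t}R(t)X_0$ solves (14) with $B_l(t)=\mu_l\Pi_l(t)$. This equation is unstable. By Lemma 4 it remains unstable when the $\Pi_l(t)$ are frozen on the intervals of a sufficiently fine periodic grid. From now on they are piecewise constant and, at each time, mutually orthogonal.

*Step 3: realization by random teams.* Take the proportional pyramid with unit capacities and positions $i\in\{\pm1\}^M$, whose layer-$l$ nodes are indexed by $(i_l,\dots,i_M)$. Two such nodes form a group if they differ only in $i_l$. Give their edge the weight $2^{l-2}\mu_l$.

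Then $\lambda^{(l)}_{\max}=\mu_l$. The matrix $L^{(l)}$ multiplies the function $i\mapsto i_l$ by $\mu_l$, and it annihilates constants and the other coordinate functions. At a fixed time define the symmetric orthogonal matrices

$$U_i=I-\sum_l\Pi_l+\sum_li_l\Pi_l.$$

They satisfy

$$U_i\sum_jL^{(l)}_{ij}U_j=\mu_l\Pi_l.\tag{16}$$

For each integer $d\ge1$, the unit sphere of $\mathbb R^n$ contains a finite set $\Xi$ on which every polynomial of degree at most $d+1$ has the same average as on the sphere [21]. Let $G(\zeta,\eta)=c_d(1+\zeta\cdot\eta)^d$, normalized to have spherical average one.

Draw $\zeta$ uniformly from the sphere, and then draw a *label* $\eta\in\Xi$ with probability $G(\zeta,\eta)/|\Xi|$. By the averaging property and rotational symmetry, $\eta$ is uniform on $\Xi$ and

$$\mathbb E[\eta\mid\zeta]=\kappa\zeta,\qquad\mathbb E[\zeta\mid\eta]=\kappa\eta.$$

Here $\kappa\to1$ as $d\to\infty$, because the kernel concentrates at $\zeta=\eta$.

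For a team, draw one $\zeta$, and then draw the labels $\eta_i$ from the points $U_i\zeta$, independently given $\zeta$. Their joint law $\pi$ has uniform marginals, and $\mathbb E[\eta_j\mid\eta_i]=\kappa^2U_jU_i\eta_i$ for $j\ne i$. For $f:\Xi\to\mathbb R$ define

$$(\bar L^{(l)}_\pi f)(\eta)=2^{-M}\sum_{i,j}L^{(l)}_{ij}\,\mathbb E_\pi[f(\eta_j)\mid\eta_i=\eta].$$

The set $\Xi$ spans $\mathbb R^n$, so the functions $f(\eta)=Y\cdot\eta$ form a copy of $\mathbb R^n$. By (16) this space is invariant, and $\bar L^{(l)}_\pi$ acts on $Y$ as

$$\kappa^2\mu_l\Pi_l+(1-\kappa^2)\,2^{-M}(\operatorname{tr}L^{(l)})\,I.$$

By Lemma 4, equation (14) with $B_l(t)=\bar L^{(l)}_{\pi(t)}$ is unstable for large $d$. Fix such a $d$.

*Step 4: a finite population.* The laws of label patterns with uniform marginals form a polytope with rational vertices, and $\bar L^{(l)}_\pi$ is linear in $\pi$ on it. Let $n_0$ be a common denominator for all vertices. Take a population with $2^Mn_0/|\Xi|$ nodes of each label.

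A vertex $\pi$ defines an organization with $n_0\pi((\eta_i)_i)$ teams of each label pattern. Average its layer matrices over all label-preserving permutations of the population. The averaged matrices preserve the states that depend only on the label, and they act on those states as $\bar L^{(l)}_\pi$.

Thus, on each grid interval, all the operators $\bar L^{(l)}_{\pi(t)}$ are restrictions of one convex combination of organizations. The equation for these convex combinations is unstable.

On each grid interval, cycle rapidly through the organizations involved, with time shares equal to their weights. The layer matrices converge in the sense of Lemma 4. Sufficiently fast cycling therefore gives an unstable periodic reorganization.

Finally, join two nodes if they ever share a team. The dynamics decouple over the components of this graph, and at least one component is unstable. On that component the periodic reorganization is jointly connected. ∎

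### Proofs of Theorem 4 and Corollary 2

For $M=2$, put $q=Q_{12}$ and recall that $g_1=0$. The Schur complement turns (8) into

$$\frac2{\lambda_2}-2\operatorname{Re}g_2\ge\frac{\lambda_1}2|g_2-q|^2\qquad\text{for all }\omega.$$

This is (7). The minimum exists because the supremum is finite, convex and coercive in $q$.

The frequency $\omega=0$ shows that the right side of (7) is at least $T_2$. Since $|g_2|\le T_2$, we have $|g_2-T_2|^2\le2T_2(T_2-\operatorname{Re}g_2)$. When $\lambda_1T_2\le2$, the choice $q=T_2$ therefore gives exactly $T_2$. This proves Theorem 4.

For Corollary 2, the diagonal of (8) at $\omega=0$ gives $\lambda_lT_l\le1$. If $T_l>0$, take $\omega=\pi/T_l$, so that $g_l=-2\mathrm jT_l/\pi$. The principal minor with indices $1,l$ gives

$$\frac4{\lambda_1\lambda_l}\ge|Q_{1l}-g_l|^2\ge\frac{4T_l^2}{\pi^2}.$$

Conversely, put $\Lambda=\max_l\lambda_l$ and assume that $\Lambda\sum_l\lambda_lT_l^2\le1$. By (12) and the Cauchy–Schwarz inequality,

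$$v^*Hv\le\frac{|\mathbf 1^Tv|^2}\Lambda+\Lambda|g^Tv|^2\le\frac{|\mathbf 1^Tv|^2}\Lambda+\sum_l\frac{|v_l|^2}{\lambda_l}.$$

Hence (8) holds with all off-diagonal entries of $Q$ equal to $1/\Lambda$. ∎
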